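\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\E}{\mathbf{E}}
\let\P\relax\DeclareMathOperator{\P}{\mathbf{P}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Cov}{\mathbf{Cov}}
\DeclareMathOperator{\Corr}{\mathbf{Corr}}
\DeclareMathOperator{\RF}{RF}
\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\one{\mathbf{1}}

\title{Joint Normality of Random Forest Estimators\\ at the Sharp Separation Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Li showed that the predictions of an honest random forest at finitely many fixed points are asymptotically independent Gaussians, provided that the splitting rule is stable, the candidate splits are fixed in advance, and most splitting coordinates are prescribed. We remove these three conditions, and we let the test points approach one another and grow in number. In dimension $p\ge2$, with subsample size $s$, it suffices that the box spanned by any two test points has volume of larger order than $(\log s\,\log\log s)^{p-1}/s$. This threshold is exact for the forests of Wager and Athey: we find the order of the largest possible correlation between nearby predictions. Consequently, there are $q$ points at which every such forest behaves like $q$ independent Gaussians, uniformly over rectangles, if and only if $q=o(s/(\log s\,\log\log s)^{p-1})$. Points that share a coordinate must be polynomially farther apart, and we find the sharp exponent.
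\end{abstract}

\section{Introduction}
A random forest \cite{breiman} averages regression trees, each of which partitions the feature space into boxes and predicts by a local mean. Wager and Athey \cite{wa} proved that the prediction at one point is asymptotically normal when the trees are honest and are grown on subsamples of size $s\asymp n^\beta$.

Many applications involve more than one point. An economist may want to compare the treatment effects of two similar subpopulations, or to screen many subpopulations at once. Both tasks require the joint law of the predictions. Li \cite{li} proved that for finitely many fixed points this law is asymptotically Gaussian with diagonal covariance. His theorem adds three conditions to the model of \cite{wa}. The candidate splits are predetermined. Conditioning on one observation changes the law of the split in a node with $N$ points by $O(N^{-1-\epsilon})$. Finally, the splitting coordinate is dictated by a cyclic schedule with probability greater than $1-\alpha$, where $\alpha$ is the regularity parameter. The theorem does not say how close or how numerous the points may be.

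This paper drops the three conditions and answers both questions. For nearby points the relevant measure of separation is a volume,
\[
t(x,\bar x)=s\prod_{j=1}^p|x_j-\bar x_j| .
\]
Let $\Lambda=(\log s\,\log\log s)^{p-1}$. Theorem~\ref{thm:main} shows that the standardized predictions are asymptotically $N(0,I_q)$, uniformly over rectangles, whenever the smallest pairwise value of $t/\Lambda$ tends to infinity. No separate restriction on $q$ is needed. The theorem also covers pairs that are far enough apart in only some coordinates, and hence all fixed distinct points. Theorem~\ref{thm:sharp} shows that, for uniform features, the largest correlation between nearby predictions has exact order
\[
\min\Bigl\{1,\ (\log s)^{p-1}\log\log s\cdot\frac{\log^{p-2}(e+t)}{1+t}\Bigr\}.
\]
So $\Lambda$ cannot be replaced by anything of smaller order.

The closest earlier work is \cite{li}, from which we take the idea of bounding the overlap of the expected leaf weights at two points. From \cite{wa} we take the use of H\'ajek projections together with the potential nearest neighbors of Lin and Jeon \cite{linjeon}. Univariate rates of convergence appear in \cite{peng}. Ritzwoller and Syrgkanis \cite{rs} prove a Gaussian approximation over rectangles at a growing number of points, and Shi et al.\ \cite{shi} give multivariate bounds for non-adaptive forests without subsampling. Both compare the forest with a Gaussian vector whose covariance is inherited from the forest. Inference for particular forests whose partitions ignore the data is developed in \cite{mondrian,nrt}. We know of no earlier result that identifies the separation at which the covariance may be replaced by a diagonal matrix.

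Section 2 sets out the model. Section 3 develops the limit theorem, Section 4 shows that it is sharp, and Section 5 concludes. The proofs are collected in the appendix.

\section{Model and Assumptions}
\subsection{Tree Estimators}
We observe IID pairs $Z_i=(X_i,Y_i)\in[0,1]^p\times\R$, $1\le i\le n$, where $p\ge2$ is fixed. Write $m(x)=\E(Y\mid X=x)$ and $\zeta_i=Y_i-m(X_i)$.

A tree is grown from $Z_1,\dots,Z_s$ and an independent randomization $\xi$. A split divides a node into its intersections with $\{z_j<u\}$ and $\{z_j\ge u\}$. The variable $\xi$ selects a set $I\subseteq\{1,\dots,s\}$ of at least $\lfloor s/2\rfloor$ \emph{estimation points}, possibly all of them. The prediction is
\[
T(x)=\sum_{i=1}^sS_i(x)Y_i,
\]
where $S(x)$ is the uniform probability vector on the estimation points in the leaf of $x$. As usual, the procedure treats the observations symmetrically. It may depend on $n$.

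\subsection{Forests}
The forest averages over all subsamples and over $\xi$:
\[
\RF(x)=\binom ns^{-1}\sum_{i_1<\dots<i_s}\E_\xi T(x;\xi,Z_{i_1},\dots,Z_{i_s}),\qquad \mu(x)=\E\RF(x).
\]
Throughout, $s\asymp n^\beta$ for an arbitrary fixed $\beta\in(0,1)$.

\subsection{Assumptions and Their Scope}
\begin{assumption}[Honesty]\label{a:honest}
Given $\xi$, the partition does not depend on $(Y_i)_{i\in I}$.
\end{assumption}
This covers splits based on the features alone. It also covers the double-sample trees of \cite{wa}, whose splits may use the responses outside $I$ in any way.

\begin{assumption}[Every Coordinate Is Used]\label{a:split}
There is $\delta\in(0,1/p]$ such that for all $x$, $j$, $d\ge1$ and $u>0$, the following event has probability at most $\exp(-2u^2/d)$: the path to $x$ has at least $d$ splits, and fewer than $\delta d-1-u$ of the first $d$ are along coordinate $j$.
\end{assumption}
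Call a tree \emph{random-split}, as in \cite{wa}, if at each split every coordinate has probability at least $\delta$ given the data and the earlier splits. Such trees satisfy Assumption~\ref{a:split} by Hoeffding's inequality. So does the cyclic scheme of \cite{li}, run along each branch with any coin probability $\delta_0>0$; one takes $\delta=\delta_0/p$.

\begin{assumption}[Regularity]\label{a:reg}
There are $\alpha\in(0,1/2)$ and $k\ge1$ such that each child receives at least a fraction $\alpha$ of the estimation points of its parent, and each leaf has at most $2k-1$ estimation points.
\end{assumption}

\begin{assumption}[Distribution]\label{a:dist}
The density $f$ of $X$ satisfies $0<f_{\min}\le f\le f_{\max}$, and $m$ is Lipschitz. The variance $\Var(Y\mid X)$ is bounded away from zero, and $\E(|\zeta|^M\mid X)$ is bounded for some $M>2$.
\end{assumption}

These four assumptions are in force from now on. Positive constants $c,C$ may change from line to line, and they never depend on the tree or on the test points. Inequalities are asserted for all large $n$.

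\section{Gaussianity at Separated Test Points}
\subsection{Test Points and Notation}
Put
\[
L=\log s,\qquad \Lambda_0=L^{p-1}\log L,\qquad \Lambda=(L\log L)^{p-1},\qquad \psi(t)=\frac{\log^{p-2}(e+t)}{1+t}.
\]
Then $\Lambda_0\psi(t_n)\to0$ if and only if $t_n/\Lambda\to\infty$. Let $v_r(x,\bar x)$ be the product of the $r$ largest of the gaps $|x_j-\bar x_j|$, so that $t(x,\bar x)=sv_p(x,\bar x)$. With $\alpha_0=\alpha f_{\min}/f_{\max}$, define for $1\le r<p$
\[
\gamma_r=\frac{r\delta\log\frac1{1-\alpha_0}}{r\delta\log\frac1{1-\alpha_0}+(1-r\delta)\log\frac1{\alpha_0}}\in(0,r/p).
\]

The test points $x^1,\dots,x^q\in[0,1]^p$ and their number may depend on $n$. We call them \emph{separated} if there are $b_n\to\infty$ and $\epsilon>0$ such that every pair of them satisfies
\begin{equation}\label{eq:sep}
t(x,\bar x)\ge b_n\Lambda\qquad\text{or}\qquad v_r(x,\bar x)\ge s^{-\gamma_r+\epsilon}\ \text{ for some }r<p.
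\end{equation}
Fixed distinct points satisfy the second condition with $r=1$. Two points in a cube of side $s^{-1/p}$ satisfy neither, so separation forces $q\le2^ps$.

\subsection{H\'ajek Projections}
Define the expected weight $K_x(z)=\E(S_1(x)\mid X_1=z)$. By symmetry,
\begin{equation}\label{eq:mass}
0\le K_x\le1,\qquad s\int K_xf=1 .
\end{equation}
We separate noise from signal before projecting. Let
\[
h_x=\E_\xi\sum_iS_i(x)\zeta_i,\qquad g_x=\E_\xi\sum_iS_i(x)\bigl(m(X_i)-m(x)\bigr),
\]
and write $U_n(h)$ for the $U$-statistic with kernel $h$. Then
\begin{equation}\label{eq:dec}
\RF(x)-\mu(x)=H(x)+Q(x)+B(x),\qquad H(x)=\frac sn\sum_{i=1}^nK_x(X_i)\zeta_i,
\end{equation}
where $Q(x)=U_n(h_x)-H(x)$ and $B(x)=U_n(g_x)-\E g_x$. The next two propositions control $Q$ and $B$ respectively.

\begin{proposition}\label{p:lin}
Let $h$ be a centered symmetric kernel of order $s$, and let $h_1(Z_1)=\E(h\mid Z_1)$. Then
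\[
\Bigl\|U_n(h)-\frac sn\sum_{i=1}^nh_1(Z_i)\Bigr\|_M\le C_M\frac sn\|h\|_M .
\]
\end{proposition}
A bound of this order for sub-exponential kernels is due to \cite{rs}. We give a short proof under finite moments, using the tensorization device familiar from hypercontractivity \cite{beckner}.

\begin{proposition}\label{p:shape}
Let $\ell_1,\dots,\ell_p$ be the side lengths of the leaf of $x$. For every $\epsilon>0$ and every set $J$ of $r$ coordinates, $1\le r<p$,
\[
\P\Bigl(\prod_{j\in J}\ell_j>s^{-\gamma_r+\epsilon}\Bigr)\le Cs^{-c}.
\]
In particular, $\E\max_j\ell_j^2\le Cs^{-2\kappa}$ for some $\kappa>0$.
\end{proposition}
The proof follows the leaf-diameter arguments of \cite{wa,ww}.

\begin{proposition}\label{p:rem}
Uniformly in $x$, we have $\|Q(x)\|_M\le Cs/n$, $|\mu(x)-m(x)|\le Cs^{-\kappa}$, and
\[
\|B(x)\|_2\le Cs^{-\kappa}\sqrt{s/n},\qquad \P\bigl(|B(x)|>n^{-c}\sqrt{s/n}\bigr)\le n^{-2}.
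\]
\end{proposition}
\begin{remark}
The stability condition in \cite{li} serves to bound the off-diagonal covariances of the signal term. The whole variance of that term turns out to be negligible, so no such condition is needed.
\end{remark}

\subsection{Bounds on the Covariance}
We have $\Cov(H(x),H(\bar x))=(s/n)\Gamma(x,\bar x)$, where
\[
\Gamma(x,\bar x)=s\E\bigl[K_x(X)K_{\bar x}(X)\zeta^2\bigr]\asymp s\int K_xK_{\bar x}.
\]
Let $R(x,\bar x)\ge0$ denote the correlation of $H(x)$ and $H(\bar x)$.

\begin{proposition}\label{p:cov}
For all $x,\bar x\in[0,1]^p$:
\begin{enumerate}
\item[(a)] $c/\Lambda_0\le\Gamma(x,x)\le C$;
\item[(b)] $\Gamma(x,\bar x)\le C\psi(t(x,\bar x))$;
\item[(c)] if $v_r(x,\bar x)\ge s^{-\gamma_r+\epsilon}$ for some $r<p$, then $\Gamma(x,\bar x)\le Cs^{-c}$, with constants depending on $\epsilon$.
\end{enumerate}
\end{proposition}
Behind (b) is the fact that $K_x$ is concentrated on the hyperbolic cross $\{z:t(x,z)\lesssim1\}$, whatever the splitting rule. Two such crosses overlap in a volume of order $\psi(t)/s$.

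By Propositions~\ref{p:rem} and~\ref{p:cov}(a), uniformly in $x$ and $\bar x$,
\begin{equation}\label{eq:corr}
\frac{\Var\RF(x)}{\Var H(x)}=1+O(n^{-c}),\qquad \Corr(\RF(x),\RF(\bar x))=R(x,\bar x)+O(n^{-c}).
\end{equation}

\subsection{From Pairs to Many Points}
Vanishing pairwise correlations do not suffice when $q\to\infty$. General Gaussian comparison bounds, such as the one used in \cite{cck}, cost a power of $\log q$, which would lose the sharp threshold. We use geometry instead. Along a sequence of points that is monotone in every coordinate, $t^{1/p}$ satisfies a reverse triangle inequality, and every large set contains long sequences of this kind.

\begin{proposition}\label{p:sum}
For separated test points, let $R_{ll'}=R(x^l,x^{l'})$. Then $\max_{l\ne l'}R_{ll'}\to0$, and there are $C_1$ and $\eta\in(0,1)$ such that
\begin{equation}\label{eq:sub}
\sum_{l,l'\in S}R_{ll'}\le C_1|S|^{2-\eta}\qquad\text{for every }S\subseteq\{1,\dots,q\}.
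\end{equation}
\end{proposition}

Let $\mathcal A_q$ be the class of products of $q$ closed intervals, bounded or not. Let $G_0\sim N(0,I_q)$.

\begin{proposition}\label{p:gauss}
Let $R$ be a correlation matrix with nonnegative entries that satisfies \eqref{eq:sub}. Let $\rho=\max_{l\ne l'}R_{ll'}$ and $G\sim N(0,R)$. Then
\[
\sup_{A\in\mathcal A_q}|\P(G\in A)-\P(G_0\in A)|\le C\rho^{1/3},
\]
where $C$ depends only on $C_1$ and $\eta$.
\end{proposition}

\subsection{The Limit Theorem}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:honest}--\ref{a:dist} hold and let the test points be separated. Suppose that $q$ is bounded or that $M>\max\{4,2/(1-\beta)\}$. Put $W_l=(\RF(x^l)-\mu(x^l))/\sqrt{\Var\RF(x^l)}$. Then
\begin{equation}\label{eq:clt}
\sup_{A\in\mathcal A_q}|\P(W\in A)-\P(G_0\in A)|\to0 .
\end{equation}
If $\beta>1/(1+2\kappa)$, the same holds with $m$ in place of $\mu$.
\end{theorem}

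For fixed points this gives the conclusion of \cite{li}. Indeed, by \eqref{eq:dec} the covariance $V$ of the full H\'ajek projection tends to the identity after the same coordinatewise scaling, so $V^{-1/2}(\RF-\mu)\Rightarrow N(0,I_q)$. For growing $q$, the theorem gives $\P(\max_l|W_l|\le u)=(2\Phi(u)-1)^q+o(1)$ uniformly in $u\ge0$. Simultaneous critical values can therefore be computed as if the predictions were independent.

\begin{remark}
For $p=1$ the theorem holds with $\Lambda=\Lambda_0=1$ and only the first condition in \eqref{eq:sep}. The same proofs show that leaves have length at most $L^3/s$ with probability $1-O(1/s)$, and that $\Gamma(x,\bar x)\le Ce^{-ct}$.
\end{remark}

\section{Sharpness and the Decay of Correlations}
Call a tree \emph{admissible} if it is random-split, splits on the basis of the features only, uses all $s$ points for estimation, and satisfies Assumption~\ref{a:reg} with between $k$ and $2k-1$ points in every leaf. Admissible trees are honest, regular, symmetric and random-split in the sense of \cite{wa}.

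\begin{theorem}\label{thm:sharp}
Let $X$ be uniform, $\alpha\le1/3$ and $\delta<1/p$.
\begin{enumerate}
\item[(a)] There is $\eta>0$ such that, uniformly over $\|x-\bar x\|_\infty\le s^{-1/p+\eta}$,
\[
\sup|\Corr(\RF(x),\RF(\bar x))|\asymp\min\bigl\{1,\Lambda_0\psi(t(x,\bar x))\bigr\}.
\]
The supremum may be taken over admissible trees or over all trees satisfying Assumptions~\ref{a:honest}--\ref{a:reg}.
\item[(b)] Fix $\epsilon>0$ and $1\le r<p$. If $x$ and $\bar x$ differ in only $r$ coordinates and $\|x-\bar x\|_\infty\le s^{-\gamma_r/r-\epsilon}$, then some admissible tree gives $\Corr(\RF(x),\RF(\bar x))\ge1-Cn^{-c}$.
\end{enumerate}
\end{theorem}

Say that a sequence of test sets is \emph{universally independent} if \eqref{eq:clt} holds for every sequence of trees satisfying Assumptions~\ref{a:honest}--\ref{a:reg}.

\begin{corollary}\label{cor}
Assume the hypotheses of Theorem~\ref{thm:sharp}.
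\begin{enumerate}
\item[(a)] Consider two test points $x_n$ and $x_n+h_nu$, where $h_n>0$ and the fixed vector $u$ has exactly $r\ge1$ nonzero coordinates. If $r=p$, they are universally independent if and only if $sh_n^p/\Lambda\to\infty$. If $r<p$ and $h_n=s^{-\theta}$, they are universally independent when $\theta<\gamma_r/r$ and are not when $\theta>\gamma_r/r$.
\item[(b)] Let $M>\max\{4,2/(1-\beta)\}$. Universally independent sets of $q_n$ points exist if and only if $q_n=o(s/\Lambda)$.
\end{enumerate}
\end{corollary}

The heuristics proposed in \cite{li} describe the correlation as a linear or exponential function of $\|x-\bar x\|_1$. The corollary shows that the worst case depends strongly on direction as well. For $p=2$, $\alpha=0.2$ and $\delta=1/4$, a diagonal displacement guarantees independence from about $s^{-1/2}$ onward. A displacement along one axis does so only from about $s^{-0.044}$ onward. Comparisons that vary a single covariate thus call for the most caution.

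\section{Conclusion}
Honesty, regularity and some use of every coordinate are enough to make forest predictions jointly Gaussian and independent. We have found the separation at which this is guaranteed and the number of points at which it can be guaranteed.

The lower bounds concern the worst case over trees, and a particular forest may decorrelate sooner. We have not treated the critical exponent $\theta=\gamma_r/r$, and we do not claim that $\gamma_r$ is optimal for non-uniform features or when $\delta=1/p$. Estimating the marginal variances uniformly over many points is a separate problem, which we have not addressed.

\appendix
\section{Proofs}
We write $|A|$ for the volume of a set $A\subseteq\R^p$.

\subsection{Proofs for Section 3}
\begin{proof}[Proof of Proposition~\ref{p:lin}]
Let $N=\lfloor n/s\rfloor$. For complex $z$ and a complex function $\phi$ of one observation, put
\[
\mathcal T_z\phi(Z_1,\dots,Z_N)=\E\phi+\frac zN\sum_{i=1}^N(\phi(Z_i)-\E\phi).
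\]
We claim that $\mathcal T_z$ is a contraction in $L^M$ when $|z|\le c\sqrt N$. For complex $a$ and $w$,
\[
|a+w|^M-|a|^M-M|a|^{M-2}\operatorname{Re}(\bar aw)\asymp|a|^{M-2}|w|^2+|w|^M .
\]
To see this, scale to $|a|=1$. The left side is then positive for $w\ne0$ by strict convexity, has order $|w|^2$ at zero, and has order $|w|^M$ at infinity. Hence, for a centered random variable $w$,
\[
\E|a+w|^M-|a|^M\asymp|a|^{M-2}\|w\|_2^2+\|w\|_M^M .
\]
By the Marcinkiewicz--Zygmund inequality, $\mathcal T_z$ multiplies both norms of $\phi-\E\phi$ by at most $C|z|/\sqrt N$. The claim follows.

Apply $\mathcal T_z$ to each argument of $h$ in turn, using $s$ disjoint blocks of $N$ observations. By Fubini's theorem, the resulting polynomial $\sum_jz^jV_j$ has $L^M$ norm at most $\|h\|_M$ for $|z|\le c\sqrt N$. Cauchy's formula gives $\|V_j\|_M\le(c\sqrt N)^{-j}\|h\|_M$, so
\[
\Bigl\|\sum_{j\ge2}V_j\Bigr\|_M\le C\|h\|_M/N .
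\]
Here $V_0=0$ and $V_1=N^{-1}\sum_{i\le Ns}h_1(Z_i)$, while $\sum_jV_j$ is the average of $h$ over all choices of one observation per block. Now average over all permutations of the $n$ observations. This does not increase norms, turns $\sum_jV_j$ into $U_n(h)$, and turns $V_1$ into $(s/n)\sum_{i\le n}h_1(Z_i)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:shape}]
Fix a small $\eta>0$. Let $N(A)$ count the estimation points in $A$, and let $\bar N(A)=|I|\int_Af$. With probability $1-O(1/s)$,
\begin{equation}\label{eq:boxes}
|N(A)-\bar N(A)|\le\eta\,(\bar N(A)+L^2)\qquad\text{for all boxes }A.
\end{equation}
Indeed, Bernstein's inequality gives this with $\eta/2$ for one box, with failure probability $2e^{-cL^2}$. Take a union bound over the boxes with corners on a grid of mesh $s^{-2}$, and bracket a general box between two of these.

On \eqref{eq:boxes}, a node of volume at least $L^3/s$ has more than $2k$ estimation points, so it is split. Each child receives at least a fraction $\alpha-4\eta$ of its probability mass. The side that is cut therefore shrinks by a factor in $[\alpha',1-\alpha']$, where $\alpha'=\alpha_0-4\eta$.

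Let $d$ be the first depth at which the node containing $x$ has volume below $L^3/s$. Then $d\ge cL$. By Assumption~\ref{a:split} and a union bound over $d\ge cL$, outside an event of probability $Cs^{-c}$ at least $r(\delta-\eta)d$ of the first $d$ splits are along $J$. Let $a$ and $b$ be the total logarithmic shrinkage of the sides in $J$ and outside $J$ during these splits. Then
\[
a\ge r(\delta-\eta)d\log\tfrac1{1-\alpha'},\qquad b\le(1-r(\delta-\eta))d\log\tfrac1{\alpha'},\qquad a+b\ge L-3\log L .
\]
For small $\eta$ we get $a/(a+b)\ge\gamma_r-\epsilon/2$, so $a\ge(\gamma_r-\epsilon)L$. The last assertion follows from the case $r=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:rem}]
By honesty, $S_i(x)$ is not a function of $Y_i$. Hence $\E(S_i\zeta_i\mid Z_1)=0$ for $i\ne1$, and $\E(h_x\mid Z_1)=K_x(X_1)\zeta_1$. Honesty and Jensen's inequality also give $\E|h_x|^M\le\E\sum_iS_i|\zeta_i|^M\le C$. Proposition~\ref{p:lin} now bounds $Q$.

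The kernel $g_x$ is bounded, and $\E g_x^2\le Cs^{-2\kappa}$ by Proposition~\ref{p:shape}. This bounds $\mu(x)-m(x)=\E g_x$. A $U$-statistic is an average of means of $N=\lfloor n/s\rfloor$ independent copies of its kernel, so it inherits their variance bound and Bernstein's inequality \cite[Section 5]{hoeffding}. Thus $\Var B(x)\le Cs^{-2\kappa}/N$ and
\[
\P(|B(x)|>u)\le2\exp\bigl(-cNu^2/(s^{-2\kappa}+u)\bigr).
\]
Take $u=n^{-c'}\sqrt{s/n}$ with $c'$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:cov}]
If $S_1(x)>0$, the box spanned by $x$ and $X_1$ lies in one leaf, so it holds at most $2k-2$ other estimation points. A binomial variable $D$ satisfies $\P(D\le2k-2)\le e^{2k}\E e^{-D}\le e^{2k-\E D/2}$. Therefore
\begin{equation}\label{eq:env}
K_x(z)\le Ce^{-ct(x,z)} .
\end{equation}
We also use, for $r\ge1$ and $y>0$,
\begin{equation}\label{eq:F}
F_r(y):=\int_{[0,1]^r}e^{-yw_1\cdots w_r}\,dw=\int_0^1e^{-yv}\frac{\log^{r-1}(1/v)}{(r-1)!}\,dv\le C\frac{\log^{r-1}(e+y)}y .
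\end{equation}

(a) The upper bound follows from \eqref{eq:mass}. For $u\ge1$ let $A=\{z\in[0,1]^p:t(x,z)\le u\}$. Then $|A|\le CF_p(s/u)\le CuL^{p-1}/s$. By \eqref{eq:env},
\[
s\int_{A^c}K_xf\le Ce^{-cu/2}sF_p(cs/2)\le Ce^{-cu/2}L^{p-1}.
\]
This is at most $1/2$ when $u$ is a large multiple of $\log L$. By \eqref{eq:mass} and Cauchy--Schwarz,
\[
\tfrac14\le\Bigl(s\int_AK_xf\Bigr)^2\le Cs|A|\,\Gamma(x,x)\le C\Lambda_0\Gamma(x,x).
\]

(b) Let $t=t(x,\bar x)$. For $t\le1$ use \eqref{eq:mass}. For $t>1$, apply \eqref{eq:env} and substitute $z_j=x_j+u_j(\bar x_j-x_j)$ to get
\[
\Gamma(x,\bar x)\le Ct\int_{\R^p}\exp\Bigl(-ct\prod_j|u_j|-ct\prod_j|1-u_j|\Bigr)du .
\]
Divide the domain according to $J=\{j:u_j\le1/2\}$. Let $w_j$ be the smaller of $|u_j|$ and $|1-u_j|$. The larger is at least $(1+w_j)/3$. So the part of the integral belonging to $J$ is at most
\[
2^p\int_{\R_+^p}\exp\Bigl(-ct\prod_{J}w_j\prod_{J^c}(1+w_j)-ct\prod_J(1+w_j)\prod_{J^c}w_j\Bigr)dw .
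\]
If $J$ or $J^c$ is empty, this is at most $Ce^{-ct}$, because $\prod(1+w_j)\ge1+\sum w_j$. Otherwise let $r=|J|$. Divide further into the regions $2^{i_j}\le1+w_j<2^{i_j+1}$, where $i\in\Z_{\ge0}^p$, and rescale $w_j$ by $2^{i_j+1}$. With $|i|=\sum_ji_j$, the result is at most
\[
C\sum_i2^{|i|}F_r(ct2^{|i|})F_{p-r}(ct2^{|i|})\le\frac C{t^2}\sum_i2^{-|i|}\log^{p-2}(e+t2^{|i|})\le C\frac{\log^{p-2}(e+t)}{t^2}.
\]

(c) Let $J$ index the $r$ largest gaps $\Delta_j=|x_j-\bar x_j|$, and let $A=\{z:\prod_J|z_j-x_j|\le s^{-\gamma_r+\epsilon/2}\}$. Proposition~\ref{p:shape} gives
\[
s\int_{A^c}K_xf=\E\sum_iS_i(x)\one\{X_i\notin A\}\le Cs^{-c}.
\]
The set $A$ is covered by the slabs $\{|z_j-x_j|\le\tau\Delta_j\}$, $j\in J$, where $\tau=s^{-\epsilon/(2p)}$. On such a slab $|z_j-\bar x_j|\ge\Delta_j/2$. By \eqref{eq:env} and \eqref{eq:F},
\[
s\int_{\text{slab}}K_{\bar x}\le Cs\tau\Delta_jF_{p-1}(cs\Delta_j)\le C\tau L^{p-2}.
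\]
Both kernels are at most one, so (c) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sum}]
Call a pair \emph{far} if it satisfies the second condition in \eqref{eq:sep}. By Proposition~\ref{p:cov}, far pairs have $R\le Cs^{-c_0}$ for some $c_0\in(0,1)$, and all pairs have $R\le C\Lambda_0\psi(t)$. Also $\psi(ut)\le Cu^{-3/4}\psi(t)$ for $u,t\ge1$, and $\Lambda_0\psi(b_n\Lambda)\to0$. This proves the first assertion.

A \emph{chain} is a sequence of distinct test points $y^1,\dots,y^N$ that is weakly monotone in each coordinate. Suppose that $a<b$ and that $y^a,y^b$ are not far. Then no consecutive pair between them is far. Coordinate gaps add along a chain, so H\"older's inequality gives
\[
t(y^a,y^b)^{1/p}\ge\sum_{i=a}^{b-1}t(y^i,y^{i+1})^{1/p}\ge(b-a)(b_n\Lambda)^{1/p}.
\]
Since $p\ge2$, it follows that $R(y^a,y^b)\le C(b-a)^{-3/2}$. As $N\le q\le2^ps$, the sum of $R$ over all pairs in the chain is at most $CN+CN^2s^{-c_0}\le CN^{2-c_0}$.

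Let $\omega=2^{1-p}$. Any $N$ test points contain a chain of length at least $N^\omega$: sort them by the first coordinate and apply the Erd\H os--Szekeres theorem \cite{es} to each of the others. Remove such chains from $S$ until fewer than $|S|^{1/2}$ points remain. Each removed chain $\mathcal C$ has at least $|S|^{\omega/2}$ points. Write $R$ as the Gram matrix of unit vectors $u_l$. The triangle inequality gives
\[
\Bigl\|\sum_{l\in S}u_l\Bigr\|\le|S|^{1/2}+C\sum_{\mathcal C}|\mathcal C|^{1-c_0/2}\le C|S|^{1-c_0\omega/4}.
\]
Squaring yields \eqref{eq:sub}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:gauss}]
We may assume that $\rho$ is positive and small. Let $A=\prod_lA_l$ and $\pi_l=\P(G_{0,l}\notin A_l)$. We begin with the classical normal comparison argument \cite{llr}. The density $\varphi_\theta$ of $N(0,\theta R+(1-\theta)I_q)$, $0\le\theta<1$, satisfies $\partial_\theta\varphi_\theta=\sum_{l<l'}R_{ll'}\partial_l\partial_{l'}\varphi_\theta$. Integrating over $A$ and $\theta$, and bounding the boundary terms by bivariate densities, gives
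\[
D:=|\P(G\in A)-\P(G_0\in A)|\le C\sum_{l\ne l'}R_{ll'}\sum_{u,v}\exp\Bigl(-\frac{u^2+v^2}{2(1+\rho)}\Bigr).
\]
Here $u$ and $v$ run over the finite endpoints of $A_l$ and $A_{l'}$. Since $\pi_l\ge1-\Phi(|u|)$ and $\rho$ is small,
\[
D\le C\sum_{l\ne l'}R_{ll'}(\pi_l\pi_{l'})^{1-\eta/8}.
\]

Let $a=2+\log(1/\rho)$, and suppose first that $\sum_l\pi_l\le a$. The set $S_i=\{l:2^{-i-1}<\pi_l\le2^{-i}\}$ has at most $a2^{i+1}$ elements. The off-diagonal entries of $R$ in $S_i\times S_j$ sum to at most $\rho|S_i||S_j|$. By nonnegativity, Cauchy--Schwarz and \eqref{eq:sub}, they also sum to at most $C_1(|S_i||S_j|)^{1-\eta/2}$. Taking the geometric mean of these bounds,
\[
D\le C\sqrt\rho\,\Bigl(\sum_{i\ge0}2^{-i(1-\eta/8)}|S_i|^{1-\eta/4}\Bigr)^2\le Ca^2\sqrt\rho .
\]
If $\sum_l\pi_l>a$, drop constraints until the sum lies in $(a-1,a]$. The enlarged rectangle has probability at most $e^{1-a}$ under $G_0$. By the first case it has probability at most $e^{1-a}+Ca^2\sqrt\rho$ under $G$. In both cases $D\le C\rho^{1/3}$.
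\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\tilde H_l=H(x^l)/\sqrt{\Var H(x^l)}=n^{-1/2}\sum_iV_{il}$. The vectors $V_i$ are IID and centered, with $\E V_{il}^2=1$. By Proposition~\ref{p:cov}(a) and $K\le1$, with $B_n$ a large multiple of $\sqrt{s\Lambda_0}$,
\begin{equation}\label{eq:mom}
\E|V_{il}|^{2+j}\le CB_n^j\quad(0\le j\le M-2),\qquad \E\max_l|V_{il}|^M\le B_n^M .
\end{equation}

Suppose that $q$ is bounded. Since $B_n^2/n\to0$, Lyapunov's condition holds. Also $\|W_l-\tilde H_l\|_2\to0$ by Propositions~\ref{p:rem} and~\ref{p:cov}(a). So along any subsequence on which $q$ is constant and $R$ converges,
\begin{equation}\label{eq:finite}
W\Rightarrow N(0,\lim R).
\end{equation}
This step does not use separation. Under separation $R\to I_q$, and \eqref{eq:clt} follows.

For the remaining case we may assume $q\ge3$. We use \cite[Proposition 2.1]{cck}, which states the following. Let the $V_i$ be independent and centered with unit coordinate variances, and suppose that $\E|V_{il}|^{2+j}\le B_n^j$ for $j=1,2$ and $\E\max_l|V_{il}/B_n|^M\le2$. Then the distance over $\mathcal A_q$ between $n^{-1/2}\sum_iV_i$ and the Gaussian vector with the same covariance is at most
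\[
C\Bigl(\frac{B_n^2\log^7(qn)}n\Bigr)^{1/6}+C\Bigl(\frac{B_n^2\log^3(qn)}{n^{1-2/M}}\Bigr)^{1/3}.
\]
By \eqref{eq:mom} the hypotheses hold after enlarging $B_n$ by a constant. The bound tends to zero because $\beta<1-2/M$. Propositions~\ref{p:sum} and~\ref{p:gauss} now give \eqref{eq:clt} with $\tilde H$ in place of $W$. In particular, $\|\tilde H\|_\infty\le\log n$ with probability tending to one.

By Proposition~\ref{p:rem},
\[
\Bigl\|\max_l\frac{|Q(x^l)|}{\sqrt{\Var H(x^l)}}\Bigr\|_M\le Cq^{1/M}\sqrt{\Lambda_0s/n}\le n^{-c}.
\]
Together with a union bound for $B(x^l)$ and \eqref{eq:corr}, this shows that $\|W-\tilde H\|_\infty\le n^{-c}$ with probability tending to one. Moving all faces of a rectangle by $u$ changes its $N(0,I_q)$ probability by at most $Cu\sqrt{\log q}$ (Nazarov's inequality, \cite[Lemma A.1]{cck}). This proves \eqref{eq:clt}.

Finally, the standardized bias is at most $Cs^{-\kappa}\sqrt{\Lambda_0n/s}$. It is $O(n^{-c})$ when $\beta(1+2\kappa)>1$, and it is absorbed in the same way.
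\end{proof}

\subsection{Proofs for Section 4}
From now on $X$ is uniform, $\alpha\le1/3$ and $\delta<1/p$. Put $\|K\|^2=s\int K^2$. Note that $sK_x$ is the density of the \emph{voting measure} $A\mapsto\E\sum_iS_i(x)\one\{X_i\in A\}$. Let $K_x^F$ be the part of $K_x$ contributed by an event $F$. Then $K^F_x\le1$ and $s\int K_x^F=\P(F)$, so
\begin{equation}\label{eq:discard}
\|K_x^F\|^2\le\P(F).
\end{equation}

All our trees split a node exactly when it holds $N\ge2k$ points. A cut is \emph{legal} if both children receive at least $\max\{k,\alpha N\}$ points. The \emph{median cut}, placed at the $(\lfloor N/2\rfloor+1)$-th order statistic, is legal whenever $N\ge2k$. The \emph{default rule} makes median cuts along independent uniformly random coordinates.

Each construction proposes cuts at certain nodes. An illegal proposal is replaced by the median cut along the same coordinate, and the default rule takes over below it. The default rule is also used wherever nothing is proposed. Every proposal gives each coordinate conditional probability at least $\delta$, so the resulting trees are admissible.

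We need three lemmas. The first controls the shape of a node in spite of the random coordinates. It uses the exponential potential method for balanced allocations \cite{ptw}. The \emph{steering walk} on $\Z^p$ adds one to a coordinate at each step. With probability $p\delta$ that coordinate is uniformly random, and otherwise it is one with the smallest current value. The \emph{spread} of $y\in\Z^p$ is $\max_j|y_j-\langle y\rangle/p|$, where $\langle y\rangle=\sum_jy_j$.

\begin{lemma}\label{l:steer}
For every $a>0$ there is $\eta_1>0$ with the following property. If the initial spread is at most $\eta_1L$, then after any fixed number $d\ge aL$ of steps the spread exceeds $u$ with probability at most $Ce^{-cu}$. The constants $c,C$ depend only on $p$ and $\delta$.
\end{lemma}
\begin{proof}
Let $\Psi=\sum_j\exp(\lambda(y_j-\langle y\rangle/p))$. Its smallest term is at most one. So one step gives
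\[
\E(\Psi'\mid y)\le\varrho\Psi+e^\lambda,\qquad\varrho=e^{-\lambda/p}\bigl(1+\delta(e^\lambda-1)\bigr).
\]
Since $\delta<1/p$, we can fix $\lambda>0$ with $\varrho<1$. After $d$ steps, $\E\Psi\le p\varrho^de^{\lambda\eta_1L}+e^\lambda/(1-\varrho)\le C$ if $\eta_1$ is small. The spread is at most $(p-1)\max_j(y_j-\langle y\rangle/p)$, so Markov's inequality finishes the proof.
\end{proof}

The second lemma aims a tree at a chosen observation.

\begin{lemma}\label{l:aim}
There are $\epsilon_0,\eta,c_1\in(0,1/2)$ with the following property. If $t(x,z)\le\epsilon_0$ and $\|x-z\|_\infty\le s^{-1/p+2\eta}$, then for an explicit admissible tree, depending on $x$ and $z$,
\[
\P(x\text{ and }z\text{ share a leaf}\mid X_1=z)\ge c_1 .
\]
\end{lemma}
\begin{proof}
Choose $w_j$ with $|x_j-z_j|\le w_j\le s^{-1/p+2\eta}$ and $\prod_jw_j=\epsilon_0/s$. Let $b_j$ be the largest integer with $(3/5)^{b_j}\ge10w_j$. For small $\eta$ the $b_j$ are positive, the spread of $b$ is at most $C\eta L+O(1)$, and $s(3/5)^{\langle b\rangle}\le C\epsilon_0$.

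Take the coordinates from the steering walk started at $-b$. At each step, propose to keep the left or the right $3/5$ of the current side, whichever contains both $x_j$ and $z_j$. The two pieces overlap in a fifth of the side, so this is possible for the first $b_j$ cuts along coordinate $j$. If a further cut along $j$ is called for, make the median cut and switch to the default rule.

Let $u$ be a large constant. Let $d_0$ be the largest integer with $s(3/5)^{d_0}\ge u$, and put $d_1=d_0+\lceil\log_22u\rceil\ge L$. By taking $\epsilon_0$ small we can make $\langle b\rangle-d_1$ as large as we wish. By Lemma~\ref{l:steer}, for small $\eta$ and $\epsilon_0$, with probability at least $1/2$ no coordinate $j$ is used more than $b_j$ times in the first $d_1$ steps. Condition on such a sequence of coordinates.

The planned nodes are now deterministic, contain $x$ and $z$, and have volumes $(3/5)^d$. Their counts $N_d$ form a Markov chain in which $N_{d+1}-1$ is $\operatorname{Bin}(N_d-1,3/5)$. For large $u$, Chernoff's bound shows that with probability at least $1/2$, every $N_d$ with $d\le d_0$ is within $2\%$ of $s(3/5)^d$. The first $d_0$ cuts are then legal, and $N_{d_0}\le2u$. Each later step has conditional probability at least $(2/5)^{2u}$ of giving $N_{d+1}=\lceil N_d/2\rceil$. If this happens at all $d_1-d_0$ steps, the cuts remain legal until fewer than $2k$ points are left. The tree then stops at a planned node.
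\end{proof}

The third lemma attains the lower bound of Proposition~\ref{p:cov}(a) at two points at once. The tree randomizes over about $L^{p-1}$ leaf shapes. It gains the further factor $\log L$ by choosing a shape for which there is an unusually large empty region around the test point.

\begin{lemma}\label{l:diffuse}
If $\|x-\bar x\|_\infty\ge s^{-1/p}$, some admissible tree has $\|K_x\|^2+\|K_{\bar x}\|^2\le C/\Lambda_0$.
\end{lemma}
\begin{proof}
By \eqref{eq:discard}, we may discard events of probability $O(L^{-p})$.

\emph{Step 1: separating the points.} Say that $|x_1-\bar x_1|\ge s^{-1/p}$. Let $\theta=1-(p-1)\delta>1/p$, and fix $a<1$ with $a\theta>1/p$. For $\lfloor a\log_2s\rfloor$ levels, propose to halve all nodes, drawing one coordinate per level with probabilities $(\theta,\delta,\dots,\delta)$. With probability $1-O(s^{-c})$ these cuts are legal and separate $x$ from $\bar x$. We then treat the two nodes in the same way. By Minkowski's inequality, it suffices to fix the planned node $P\ni x$ and to bound the kernel of the procedure below, started in $P$.

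\emph{Step 2: shells.} For $b\in\Z_{\ge0}^p$, let $P(b)=\prod_jI_j(b_j)$ be the box containing $x$ that is obtained by halving $P$ exactly $b_j$ times along each coordinate $j$. Define the \emph{shell}
\[
O(b)=\prod_j\bigl(I_j(b_j)\setminus I_j(b_j+1)\bigr).
\]
Up to a null set, $P(b)$ is the disjoint union of the shells $O(b')$ with $b'\ge b$, and $|O(b')|=2^{-p-\langle b'-b\rangle}|P(b)|$.

Choose the integer $D\asymp L$ so that $U=s|P|2^{-D}$ lies in $[u_0\log L,2u_0\log L)$. A \emph{target} is a vector $b$ with $\langle b\rangle=D$ and spread at most $\eta_1L$. Here $\eta_1$ is small enough that $\min_jb_j\ge cL$ and that Lemma~\ref{l:steer} applies after $D/2$ steps. Put
\[
\nu=\lceil L^{1/3}\rceil,\qquad\chi(y)=\langle y\rangle+\epsilon\min_jy_j .
\]
The constants are chosen in this order: $\epsilon\in(0,1)$ small, then $h_0$ large and $\iota$ small, then $u_0$ small. Adding one to a coordinate of $y$ raises $\chi$ by an amount in $[1,2]$.

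For a target $b$ and $V\in[0,\iota]^p$, let $\mathcal E(b,V)$ be the union of the following sets, over $y\in\Z^p$ with $\min_jy_j\ge-\nu$:
\begin{itemize}
\item the whole shell $O(b+y)$, if $\chi(y)\ge h_0$;
\item the part of $O(b+y)$ outside its sub-box with relative coordinates $V+[0,1-\iota]^p$, if $0\le\chi(y)<h_0$.
\end{itemize}
The volume of $\mathcal E(b,V)$ does not depend on $b$ or $V$, and
\[
s|\mathcal E(b,V)|\le U\sum_{\chi(y)\ge0}2^{-\langle y\rangle}\le U\Bigl(2^p+\sum_{r\ge1}\sum_{d\ge\epsilon r}(d+pr+1)^p2^{-d}\Bigr)\le CU .
\]
In the double sum, $r=-\min_jy_j$ and $d=\langle y\rangle$. So for small $u_0$, the probability $\pi$ that $\mathcal E(b,V)$ contains no sample point is at least $L^{-1/5}$.

\emph{Step 3: finding an empty set.} Draw $V$ uniformly. Independently, draw $b^0$ uniformly from the targets of spread at most $\eta_1L/2$; there are at least $cL^{p-1}$ of them. Let
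\[
b^i=b^0+i\lceil\sqrt L\rceil(1,-1,0,\dots,0),\qquad1\le i\le\nu .
\]
These are targets. Since $\mathcal E(b^i,V)\subseteq P(b^i-(\nu,\dots,\nu))$, any two of the sets $\mathcal E(b^i,V)$ overlap in volume at most $U2^{p\nu-\sqrt L}/s$. Discard the event that an overlap contains a sample point. With the overlaps removed, the sets are disjoint, and each is empty with probability at least $\pi$. The indicators of emptiness are then negatively associated, so Chernoff's bound applies to them \cite{dr}. Hence at least $\nu\pi/2$ of the sets are empty, except with probability $e^{-\nu\pi/8}=O(L^{-p})$.

If fewer than $\nu\pi/2$ of the sets $\mathcal E(b^i,V)$ are empty, use the default rule; this event is discarded. Otherwise let $b$ be a uniformly chosen $b^i$ whose set is empty. Each empty candidate is chosen with probability at most $2/(\nu\pi)$. So on this event the joint law of $b$, $V$ and the sample is at most $2\P^*$, where $\P^*$ is defined as follows. The target is $b=b^i$ with $i$ uniform and independent of $(b^0,V)$. Given $b$ and $V$, the sample is IID uniform on the complement of $\mathcal E(b,V)$. It remains to bound the kernel $K^*$ under $\P^*$, that is, $1/s$ times the density of the voting measure. Under $\P^*$, $b$ is independent of $V$, and every value of $b$ has probability at most $CL^{1-p}$.

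\emph{Step 4: steering.} Run the steering walk from $-b$, and let $y^d$ be its state when its coordinates sum to $d\ge-D$. Put $P_d=P(b+y^d)$, so that $s|P_d|=U2^{-d}$. Propose the halvings $P_{-D}\supset P_{-D+1}\supset\cdots$ up to the first index $\tau$ with $\chi(y^\tau)\ge0$. Use the default rule inside $P_\tau$.

We have $0\le\tau\le\epsilon\|y^0\|_\infty+1$. For small $\epsilon$, Lemma~\ref{l:steer} therefore gives
\begin{equation}\label{eq:tau}
\P^*(\tau\ge d)\le C\min\{1,4^{-d}\}.
\end{equation}
Summing the exponential tail in Lemma~\ref{l:steer} over the values of $b$ gives
\begin{equation}\label{eq:anti}
\max_w\P^*(b+y^d=w)\le CL^{1-p}\qquad\text{for }d\ge-D/2 .
\end{equation}
We also discard the event $\|y^0\|_\infty>\nu$, which has probability at most $Ce^{-c\nu}$.

For $d\le\tau$ we have $\chi(y^d)<2$. A shell $O(b+y)$ of $P_d$ with $\chi(y)\ge h_0$ thus has $\langle y-y^d\rangle\ge(h_0-2)/2$. For large $h_0$ and small $\iota$, the set $\mathcal E(b,V)$ consequently covers at most $1/50$ of $P_d$.

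\emph{Step 5: a pointwise bound.} Condition on $b$ and on the walk. If the first illegal proposal occurs at $P_d$ with $d<\tau$, the leaf of $x$ lies in $P_d$. (We count a node with fewer than $2k$ points as such a case.) Given $V$ and $X_1=z$, Chernoff's bound shows that this has probability at most $C\exp(-cU2^{-d})\le C2^d/U$. Its contribution to $K^*(z)$ is therefore at most $C(2^d/U)\one\{z\in P_d\}$.

The remaining contribution is at most that of the default rule started in $P_\tau$, whether or not the earlier cuts were legal. Every shell $O(b+y)$ of $P_\tau$ has $\chi(y)\ge0$ and $\min_jy_j\ge-\nu$. So the sample points in $P_\tau$ lie in the sub-boxes of shells with $\chi(y)<h_0$. These shells satisfy $\langle y-y^\tau\rangle\le h_0$ and so have volume at least $c|P_\tau|$.

Describe each such point by its shell and by relative coordinates $V+(1-\iota)w$, with $w$ uniform on $[0,1]^p$. The shells and the vectors $w$ are jointly independent of $V$. Changing $V$ preserves the order of these points and $x$ along every coordinate. The default rule uses only these orders, so the indices of the points in the leaf of $x$ do not depend on $V$. Averaging over $V$ gives each of these points a density of at most $C/|P_\tau|=Cs2^\tau/U$. Altogether, apart from discarded events,
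\[
K^*(z)\le\frac CU\sum_{d\ge-D}2^d\phi_d(z),\qquad\phi_d(z)=\P^*(\tau\ge d,\ z\in P_d).
\]

\emph{Step 6: the norm.} If $\langle w\rangle=\langle w'\rangle$, then $|P(w)\cap P(w')|=2^{-\|w-w'\|_1/2}|P(w)|$. Expand $\|\phi_d\|^2$ with two independent copies of the target and the walk, and sum this geometric factor over $w'$. This gives
\[
\|\phi_d\|^2\le CU2^{-d}\,\P^*(\tau\ge d)\max_w\P^*(b+y^d=w).
\]
By \eqref{eq:tau}, \eqref{eq:anti} and Minkowski's inequality,
\[
\|K^*\|\le\frac C{\sqrt U}\Bigl(\sum_{d<-D/2}2^{d/2}+L^{(1-p)/2}\sum_{d\in\Z}2^{-|d|/2}\Bigr)\le C\Lambda_0^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Let $t=t(x,\bar x)\le s^{p\eta}$. Decrease the constant $\eta$ of Lemma~\ref{l:aim} so that $2\eta<1/p$ and the error in \eqref{eq:corr} is $o(\psi(t))$. It then suffices to treat $R(x,\bar x)$. The upper bound is Proposition~\ref{p:cov}(a) and (b).

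For the lower bound, let $t_0=\max\{t,4^{2p}\}$. Choose a box $\mathcal B\subseteq[0,1]^p$ that contains $x$ and $\bar x$, has volume $t_0/s$, and has sides $w_j\le s^{-1/p+2\eta}$. With $u_j=|z_j-x_j|/w_j$, let $A_0$ consist of the $z\in\mathcal B$ such that
\[
t_0^{-1/(2p)}\le u_j\le\tfrac12\quad(j\ge3),\qquad u_1\le\frac{\epsilon_0}{t_0\prod_{j\ge3}u_j},\qquad\frac{|z_2-\bar x_2|}{w_2}\le\frac{\epsilon_0}{t_0}.
\]
Every $z\in A_0$ has $t(x,z)\le\epsilon_0$ and $t(\bar x,z)\le\epsilon_0$. All the upper limits above are at most $1/2$, so each range fits inside $\mathcal B$ on at least one side of the relevant point. Therefore
\[
s|A_0|\ge t_0\Bigl(\frac{\epsilon_0}{t_0}\Bigr)^2\log^{p-2}\bigl(t_0^{1/(2p)}/2\bigr)\ge c\,\psi(t).
\]

Next choose a base tree. If $\|x-\bar x\|_\infty\ge s^{-1/p}$, take the tree of Lemma~\ref{l:diffuse} and put $v=1/\Lambda_0$. Otherwise take the default rule and put $v=1$. In both cases the base kernels at $x$ and $\bar x$ have squared norm at most $Cv$. Choose $A\subseteq A_0$ with $s|A|=a:=c_2\min\{\psi(t),v\}$, where $c_2\le c_1/2$ is small.

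Our tree acts as follows. If exactly one sample point $z$ lies in $A$, it tosses a fair coin and runs the tree of Lemma~\ref{l:aim} for either $(x,z)$ or $(\bar x,z)$. Otherwise it runs the base tree. This tree is admissible.

Given $X_1=z\in A$, another point falls in $A$ with probability at most $a\le c_1/2$. Hence $K_x$ and $K_{\bar x}$ are at least $c_1/(8k)$ on $A$, and $\Gamma(x,\bar x)\ge ca$. The base tree is abandoned with probability at most $a$. So \eqref{eq:discard} gives $\Gamma(x,x),\Gamma(\bar x,\bar x)\le C(v+a)$. It follows that
\[
R(x,\bar x)\ge c\min\{1,\psi(t)/v\}.
\]
This is the claim when $v=1/\Lambda_0$. When $v=1$ we have $t<1$, so $R\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let $J$ be the set of coordinates in which the points differ, and fix $\alpha'\in(\alpha,1/2)$ close to $\alpha$. Along the path to $x$, draw the coordinates independently. Each $j\in J$ has probability $\delta$, and the others share the remaining probability equally. The proposals are these.
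\begin{itemize}
\item For $j\in J$, keep an end piece of relative length $1-\alpha'$ that contains $x_j$, and also $\bar x_j$ if possible. This is possible whenever $|x_j-\bar x_j|$ is less than $1-2\alpha'$ times the side.
\item For $j\notin J$, keep an end piece of relative length $\alpha'$ that contains $x_j$. If there is none, cut at $x_j$. This exception occurs at most once per coordinate, since $x_j$ is afterwards the left endpoint.
\end{itemize}
Switch to the default rule at the first planned node $P$ of volume at most $L^2/s$. Its depth has order $L$.

With probability $1-O(s^{-c})$, the frequencies of the coordinates on the way to $P$ are within any prescribed constant of their probabilities. Each $j\in J$ then accounts for a share of $\log(1/|P|)$ that is close to
\[
\frac{\delta\log\frac1{1-\alpha'}}{r\delta\log\frac1{1-\alpha'}+(1-r\delta)\log\frac1{\alpha'}} .
\]
This tends to $\gamma_r/r$ as $\alpha'\downarrow\alpha$. We can thus arrange that the sides of $P$ in $J$ are at least $s^{-\gamma_r/r-\epsilon/2}$, and then $\bar x\in P$. All proposed proportions lie in $[\alpha',1-\alpha']$ and all expected counts are at least $cL^2$. So the proposals are legal with probability $1-O(1/s)$.

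A median cut inside $P$ can separate $x$ from $\bar x$ only if, for some $j\in J$, a sample point of $P$ has its $j$-th coordinate between $x_j$ and $\bar x_j$. This has probability at most $rL^2s^{-\epsilon/2}$. Hence the two points share a leaf with probability $1-O(s^{-c})$, and
\[
\|K_x-K_{\bar x}\|^2\le s\int|K_x-K_{\bar x}|\le\E\sum_i|S_i(x)-S_i(\bar x)|\le Cs^{-c}.
\]
Proposition~\ref{p:cov}(a) and \eqref{eq:corr} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:corr} and \eqref{eq:finite}, the conclusion \eqref{eq:clt} fails if some pair has correlation bounded away from zero along a subsequence. Part (a) now follows from Theorems~\ref{thm:main} and~\ref{thm:sharp}.

For (b), suppose that $q_n\ge cs/\Lambda$ along a subsequence. By the pigeonhole principle, two test points lie within distance $C(\Lambda/s)^{1/p}$. They have $t\le C\Lambda$, so Theorem~\ref{thm:sharp}(a) rules out universal independence.

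Conversely, we use the lattices of Frolov \cite{frolov}. The real embeddings of a totally real number field of degree $p$ map its ring of integers onto a lattice in $\R^p$. The product of the coordinates of a nonzero lattice vector is a field norm, and hence a nonzero integer. Scale the lattice by $(c/q_n)^{1/p}$ with $c$ small. It then has at least $q_n$ points in $[0,1]^p$, and any two of them satisfy $t\ge cs/q_n$. If $q_n=o(s/\Lambda)$, these points are separated and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
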